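# Learning Exponential Families under Realizable Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the realizable $\varepsilon$-contamination model, each sample is deleted with a probability of at most $\varepsilon$ that may depend arbitrarily on its value. We give a single learning algorithm for every $D$-parameter exponential family that can be sampled, including generalized linear models with arbitrary covariates. It works for every $\varepsilon<1$ and needs no concentration or anti-concentration assumptions. Its output gives the probability of every event up to a factor $(1-\varepsilon)^{-3}$ and an additive $\delta$, and for fixed $\varepsilon$ it runs in time $D^{O(\log(1/\delta))}$. As a consequence, $D^{O(\log n)}$ samples and time suffice to come within a constant factor of the minimax error for $n$ samples, in every metric. Thus the information–computation gap that Diakonikolas, Kane and Pittas found for the Gaussian mean is essentially the largest that any such family can have. Special cases include learning arbitrary Gaussians in total variation distance, and an exact criterion for when product families can be learned. We also show that the exponent is optimal up to a $\log\log D$ factor, unless there is a faster algorithm for learning parity with noise.

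## 1 Introduction

Observations often go missing because of the values they would have taken. Patients who respond poorly leave a trial, and high earners skip an income survey. Without any restriction on this dependence, the population is not identifiable. Ma, Verchand, Berrett, Wang and Samworth [MVB+24] proposed to bound the strength of the dependence and leave its form arbitrary.

**Definition 1.1 (Realizable $\varepsilon$-contamination).** Let $\varepsilon\in(0,1)$. An *$\varepsilon$-corrupted version* of a distribution $P$ is specified by a measurable function $w$ with values in $[1-\varepsilon,1]$. A sample $v\sim P$ is *visible* with probability $w(v)$ and is otherwise replaced by $\perp$. Throughout, we write
$$L:=\log\frac1{1-\varepsilon}.$$

In contrast to Huber's model, this one can permit consistent estimation, even for $\varepsilon$ close to 1. For example, for constant $\varepsilon$ the mean of $\mathcal N(\mu,I_d)$ can be estimated to error $\alpha$ from $d\,e^{\Theta(1/\alpha^2)}$ samples [MVB+24, VPHK26].

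The computational study of the model began with two concurrent papers. Diakonikolas, Kane and Pittas [DKP26] proved that efficient Statistical Query (SQ) algorithms for this task need $d^{\widetilde\Omega(k)}$ samples, where $k=(L/\alpha)^2$. They also gave an algorithm with $(kd)^{O(k)}/\varepsilon^2$ samples, whose runtime has an additional factor $\exp(e^{\widetilde O(k)}/\varepsilon^2)$. Verchand, Pensia, Haque and Kuditipudi [VPHK26] proved a similar lower bound. For $\varepsilon$ below a small constant, they gave sum-of-squares algorithms for the mean of a spherical Gaussian and for the covariance of a centered Gaussian in operator norm. They also treated Gaussian linear regression.

These algorithms rely on Gaussian moments. To our knowledge, no efficient consistent estimator was known even for a general Gaussian in total variation distance. In their conclusions, [DKP26] ask which other families allow consistent estimation, and what the computational tradeoffs are for other tasks.

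They also point out that the model is an unsupervised counterpart of Massart noise. Under Massart noise, halfspaces can be learned efficiently, up to the noise rate, for *every* distribution of the examples [DGT19]. This suggests the following question.

> *Is there a distribution-independent algorithm for learning under realizable contamination? How large can the gap between information and computation be?*

We answer both parts for exponential families.

### 1.1 Our Results

We allow covariates $x$, so that regression models are included. For density estimation, take $x$ to be constant.

**Definition 1.2 (Tractable exponential family).** Let $T(x,y)\in\mathbb R^D$, and let
$$p_\theta(y\mid x)=\exp\big(\langle\theta,T(x,y)\rangle-\psi_x(\theta)\big),\qquad\theta\in\Theta,$$
be probability densities with respect to base measures $\nu_x$. Let $P_\theta$ be the law of $(x,y)$ when $x$ is drawn from a fixed unknown distribution $\mathcal D$. The family is *tractable with scale $R\ge2$* if:

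1. $\Theta$ is convex, is given by a separation oracle, lies in the ball of radius $R$ about the origin, and contains a ball of radius $1/R$.
2. We can evaluate $T$, and we can sample from $p_\theta(\cdot\mid x)$ for every $\theta\in\Theta$.
3. $\mathbb E_{P_\theta}\|T\|\le R$ for every $\theta\in\Theta$.

This is the access that maximum likelihood by stochastic gradient ascent uses on clean data. Our bounds depend on $R$ only through $\log R$. Examples include Gaussians, product families, logistic and Poisson regression, and high-temperature Ising models.

Not every family can be learned consistently. The Bernoulli distributions with log-odds $L$ and $-L$ have a common $\varepsilon$-corrupted version, so a multiplicative error of $e^{L/2}$ in probabilities is unavoidable. We therefore measure error by a notion from differential privacy [DKM+06].

**Definition 1.3.** Distributions $P$ and $P'$ are *$(a,\delta)$-close* if every event $E$ satisfies $P(E)\le e^aP'(E)+\delta$ and $P'(E)\le e^aP(E)+\delta$.

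**Theorem 1.4 (Algorithmic result).** *There is an algorithm with the following guarantee for every tractable exponential family and all $\varepsilon,\delta\in(0,1)$. Given $\varepsilon$, $\delta$ and $R$, it draws*
$$(2D)^{O\left(\log\frac{2}{\delta(1-\varepsilon)}\right)}\cdot\frac{\log^6(R/\varepsilon)}{\varepsilon^2}$$
*samples from an $\varepsilon$-corrupted version of $P_{\theta^*}$, where $\theta^*\in\Theta$. It runs in time polynomial in this quantity. With probability at least $0.9$, it returns $\hat\theta\in\Theta$ such that $P_{\hat\theta}$ and $P_{\theta^*}$ are $(3L,\delta)$-close.*

This guarantee implies one in every other metric. Fix a pseudometric $\rho$ on $\Theta$, and define two benchmarks.

- $\omega_n$ is the supremum of $\rho(\theta,\theta')$ over pairs for which $P_\theta$ and $P_{\theta'}$ have $\varepsilon$-corrupted versions within total variation distance $1/(10n)$.
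- $\mathfrak M_n$ is the minimax error: the infimum of the errors that an estimator can guarantee with probability $2/3$ from $n$ corrupted samples. The estimator may know $\mathcal D$ and use unlimited time.

**Theorem 1.5 (Near-minimax error in every metric).** *Let $n\ge\max\{1/\varepsilon,1/(1-\varepsilon)\}$. With $\delta=(10n)^{-10}$, the algorithm of Theorem 1.4 uses $(2D)^{O(\log n)}\,\mathrm{polylog}(R)$ samples and time. With probability at least $0.9$, simultaneously for all pseudometrics $\rho$,*
$$\rho(\hat\theta,\theta^*)\le9\,\omega_n\le18\,\mathfrak M_n.$$

In particular, the algorithm is consistent whenever some estimator is uniformly consistent. Moreover, fix $\varepsilon$ and suppose that a constant number of samples can tell apart any two members at distance at least $\alpha$. Then estimation to error $9\alpha$ takes polynomial time.

The blow-up from $n$ to $D^{O(\log n)}$ is nearly attained by the Gaussian mean. For constant $\varepsilon$ and $n=d^2$, the minimax error is $O(1/\sqrt{\log n})$. By [DKP26], efficient SQ algorithms need $d^{\Omega(\log n/\log\log n)}$ samples to reach it.

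We record two concrete consequences.

**Corollary 1.6 (Arbitrary Gaussians).** *Let $\varepsilon,\alpha\in(0,1)$. An unknown $\mathcal N(\mu,\Sigma)$ on $\mathbb R^d$ with $\Sigma\succ0$ can be learned under realizable $\varepsilon$-contamination to total variation error $\alpha$, with probability $0.9$, from*
$$(2d)^{O(1+L^2/\alpha^2)}\cdot\widetilde O(1/\varepsilon^2)$$
*samples and in time polynomial in this quantity. For the guarantee $\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_{\rm op}\le\alpha$, the exponent $O(1+L/\alpha)$ suffices.*

Even for $\Sigma=I$, this removes the doubly exponential factor from the runtime of [DKP26] and the restriction to small $\varepsilon$ from [VPHK26]. The total variation exponent matches the SQ lower bound of [DKP26] up to a logarithmic factor.

**Corollary 1.7 (Product families).** *Fix $\varepsilon\in(0,1)$ and a tractable family without covariates. Assume that no nonzero linear combination of its statistics $T_0$ is almost surely constant, and that its parameter set is a compact subset of the interior of the natural parameter space.*

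1. *If some nonzero linear combination of $T_0$ is almost surely bounded, then no estimator is consistent in total variation distance.*
2. *Otherwise, for every fixed $\alpha>0$, a product of $d$ unknown members of the family can be learned to total variation error $\alpha$ in time $\mathrm{poly}(d)$.*

The second case covers products of Poisson, geometric, Gamma and Beta distributions.

**LPN basics.** Earlier computational lower bounds in this model concern restricted classes of algorithms. Our last result applies to all algorithms, under a standard assumption. In *learning parity with noise* (LPN) in dimension $m$, we receive pairs $(c,b)$ with $c$ uniform in $\mathbb F_2^m$. We must decide between two cases:

- $b$ is a uniform sign independent of $c$;
- $b=(-1)^{\langle c,s\rangle}\zeta$ for a fixed secret $s$, where the noise $\zeta$ is $-1$ with probability $1/4$ and $+1$ otherwise.

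The best known runtime is $2^{O(m/\log m)}$ [BKW03].

**Theorem 1.8 (Computational lower bound).** *Fix an integer $A\ge1$. Consider product distributions on $[q]^K$, written as an exponential family with $D=qK$ indicator statistics and $\Theta=[-1,1]^D$. Suppose that an algorithm running in time $\mathsf T(D,\varepsilon,\delta)$ returns, with probability $0.9$ under realizable $\varepsilon$-contamination, a product distribution that is $(AL,\delta)$-close to the truth. Then for all large $r$, LPN in dimension $r^2$ can be solved in time $2^{O(r)}\,\mathsf T(D,\varepsilon,\delta)$, for some $D$, $1/\varepsilon$ and $1/\delta$ that are all $2^{\Theta(r)}$.*

A runtime of $\mathrm{poly}(D,1/\varepsilon,1/\delta)$ would therefore solve LPN in time $2^{O(\sqrt m)}$. If the exponent of [BKW03] is optimal, these instances need time $D^{\Omega(\log(1/\delta)/\log\log D)}$, which nearly matches Theorem 1.4. With unlimited time, polynomially many samples suffice (Appendix B).

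### 1.2 Our Techniques

**Algorithmic result.** To examine a candidate $\theta$, we pair each visible sample $(x,y)$ with a simulated $y'\sim p_\theta(\cdot\mid x)$ and form $Z=T(x,y)-T(x,y')$. Given the unordered pair, the log-odds of its orientation are within $L$ of the linear function $t=\langle\theta^*-\theta,Z\rangle$. The base measure, the partition function and the covariate distribution all cancel. This cancellation is familiar from pairwise pseudolikelihood [LQ00] and is related to noise-contrastive estimation [GH10].

If $\theta=\theta^*$, the positive part of an odd function of $Z$ can outweigh its negative part by a factor of at most $e^L$. We search for an odd polynomial that breaks this bound, which is a convex problem. Two observations make this work.

First, a violating polynomial exists whenever $|t|>3L$ with probability $\delta$. It is $t^k$, for an odd $k=O(\log(1/\delta)+L)$. High moments also drive the algorithms of [DKP26, VPHK26], where they are compared with Gaussian values. Here no reference value is needed. Every pair with large $|t|$ contributes with the right sign, so heavy tails only help.

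Second, *any* violating polynomial yields a hyperplane that separates $\theta$ from $\theta^*$, even if it looks nothing like $t^k$. So we never have to extract a direction from a tensor, and we can run the ellipsoid method directly.

The scheme of alternating between certificates of non-optimality and convex optimization comes from work on noisy halfspaces [DKTZ20, CKMY20]. To control sampling error without moment bounds, we use outlier removal in the style of [BFKV98, DV04].

**Lower bound.** We split the LPN secret into Shamir shares [Sha79] and let each share bias one coordinate. The adversary cancels all low-degree Fourier coefficients of the density. Every remaining coefficient involves enough shares to determine the secret, so it can be simulated from one LPN sample. The cancellation is a Boolean version of the moment matching in [DKP26]. We obtain it by the duality argument used for approximate resilience in [DFT+15].

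## 2 Preliminaries

**Basic notation.** We write $\|\cdot\|$ for the Euclidean norm, $a_+=\max(a,0)$ and $a_-=\max(-a,0)$. The upper tail of $\mathcal N(0,1)$ is $\bar\Phi$. Runtime counts real arithmetic operations and calls to the oracles of Definition 1.2.

The law of a visible sample has density $w/\mathbb E[w]$ with respect to the uncorrupted law. This density lies in $[e^{-L},e^L]$. We also use $L\ge\varepsilon$ and $e^L-1=\varepsilon e^L$.

**Fact 2.1 (Ellipsoid step [GLS88]).** Given an ellipsoid in $\mathbb R^D$ and a halfspace whose boundary passes through its center, one can compute in polynomial time an ellipsoid that contains their intersection and has at most $e^{-1/(2D+2)}$ times the volume.

**Fact 2.2 ([OD14, Theorem 9.22]).** If $p:\{\pm1\}^K\to\mathbb R$ has degree at most $r$, then $(\mathbb E\,p^2)^{1/2}\le e^r\,\mathbb E|p|$ under the uniform distribution.

## 3 Efficient Learning with Realizable Contamination: Proof of Theorem 1.4

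For $\theta\in\Theta$, let $\Pi_\theta$ be the law of the following triple $(x,y,y')$. Draw $x\sim\mathcal D$, and then draw $y\sim p_{\theta^*}(\cdot\mid x)$ and $y'\sim p_\theta(\cdot\mid x)$ independently. Set
$$Z=T(x,y)-T(x,y'),\qquad t=\langle\theta^*-\theta,Z\rangle .$$
Then
$$\frac{p_{\theta^*}(y\mid x)\,p_\theta(y'\mid x)}{p_{\theta^*}(y'\mid x)\,p_\theta(y\mid x)}=e^t.\tag{1}$$
We will prove the following.

**Proposition 3.1.** *Within the sample and time bounds of Theorem 1.4, and with probability at least $0.95$, Algorithm 1 returns $\hat\theta\in\Theta$ with $\Pi_{\hat\theta}(|t|>3L)\le\delta$.*

To deduce the theorem, write $\Pi=\Pi_{\hat\theta}$ and let $\Pi'$ be its image under exchanging $y$ and $y'$. By (1), $d\Pi/d\Pi'=e^t$. The $(x,y)$-marginals of $\Pi$ and $\Pi'$ are $P_{\theta^*}$ and $P_{\hat\theta}$. So every event $E$ satisfies
$$P_{\theta^*}(E)\le e^{3L}P_{\hat\theta}(E)+\Pi(t>3L),\qquad P_{\hat\theta}(E)\le e^{3L}P_{\theta^*}(E)+\Pi'(t<-3L).$$
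The exchange negates $t$, so the two error terms are equal, and they are at most $\delta$.

### 3.1 Structural Lemma

Let $\widetilde\Pi_\theta$ be the law of the triple when $(x,y)$ is a visible sample. The algorithm can sample from this law, and $e^{-L}\le d\widetilde\Pi_\theta/d\Pi_\theta\le e^L$.

Given a triple from $\widetilde\Pi_\theta$, exchange $y$ and $y'$ with probability $1/2$, and call the result $W$. Then $W$ determines $Z$ up to sign. Define the concave function
$$\varphi(a):=\min(a,e^La)=a_+-e^La_- .$$

**Lemma 3.2 (Structural result).** *The following hold almost surely.*

1. *If $p:\mathbb R^D\to\mathbb R$ is odd and $c:\mathbb R\to\mathbb R$ satisfies $c(\tau)\ge1-e^{-\tau}$ for all $\tau$, then*
$$\mathbb E\big[\,p(Z)_+\,c(t)-\varphi(p(Z))\ \big|\ W\big]\ge0 .$$
2. *If $k$ is odd, then*
$$\mathbb E\big[\varphi(t^k)\ \big|\ W\big]\ge\frac\varepsilon4|t|^k-2\varepsilon e^L(5L/2)^k .$$

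*Proof.* Both claims are trivial when $Z=0$. Otherwise, let $v$ be one of the two possible values of $Z$, and put $\pi=\Pr[Z=v\mid W]$ and $\tau=\langle\theta^*-\theta,v\rangle$. The density of the triple is proportional to $w(x,y)\,p_{\theta^*}(y\mid x)\,p_\theta(y'\mid x)$, and $w(x,y)/w(x,y')\in[e^{-L},e^L]$. By (1),
$$e^{\tau-L}\le\frac{\pi}{1-\pi}\le e^{\tau+L}.\tag{2}$$

For the first claim, choose $v$ with $p(v)\ge0$. By the upper bound in (2), the expectation is
$$p(v)\big[\pi(c(\tau)-1)+e^L(1-\pi)\big]\ge p(v)\big[-\pi e^{-\tau}+e^L(1-\pi)\big]\ge0 .$$

For the second claim, choose $v$ with $\tau\ge0$, so that $\tau=|t|$. The expectation is $\tau^k\beta$, where $\beta=\pi-e^L(1-\pi)$. We use the lower bound in (2).

- If $\tau\ge5L/2$, then $\pi\ge1/2$ and $\beta\ge\pi(1-e^{2L-\tau})\ge\frac12(1-\sqrt{1-\varepsilon})\ge\varepsilon/4$.
- If $\tau<5L/2$, then $\pi\ge1/(1+e^L)$, so $\beta\ge1-e^L=-\varepsilon e^L\ge\varepsilon/4-2\varepsilon e^L$.

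The claim follows in both cases. ∎

### 3.2 Algorithm Description

Let $\delta'=e^{-L}\delta$, and let $k$ be the smallest odd integer with $(6/5)^k\ge64e^L/\delta'$. Thus $k=O(\log\frac2{\delta(1-\varepsilon)})$. For a sufficiently large absolute constant $C$, set
$$N=D^k,\qquad \ell=C\big(k\log(2D)+\log(R/\varepsilon)\big),\qquad \Gamma=e^L\ell^2\sqrt N,$$
$$\lambda=\Big(\frac{\varepsilon}{60\Gamma}\Big)^2,\qquad\kappa=\Big(\frac LR\Big)^{2k},\qquad m=\Big\lceil\frac{20kN\ell}{\lambda\delta'}\Big\rceil,\qquad J=\lceil13D^2\ell\rceil .$$
Here $m$ is the number of samples per round and $J$ is the number of rounds. Since $e^L$ and $1/\delta'$ are at most $2^k$, we have $mJ\le(2D)^{O(k)}\ell^6/\varepsilon^2$. For large $C$, it follows that
$$mJe^LR/\varepsilon\le e^{\ell/10}.\tag{3}$$

**Algorithm 1.** Let $\mathcal E$ be the ball of radius $R$ about the origin. Repeat the following at most $J$ times, with $\theta$ denoting the center of $\mathcal E$.

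1. If $\theta\notin\Theta$, obtain from the oracle a vector $g\neq0$ with $\langle\theta'-\theta,g\rangle\ge0$ for all $\theta'\in\Theta$, and go to Step 6.
2. Draw $m$ fresh triples from $\widetilde\Pi_\theta$. Compute their vectors $Z_i$ and $\phi_i=Z_i^{\otimes k}\in\mathbb R^N$.
3. Start with $I=\{1,\dots,m\}$, and write $M_I=\kappa\,\mathrm{Id}+\sum_{j\in I}\phi_j\phi_j^\top$. While some $i\in I$ has $\phi_i^\top M_I^{-1}\phi_i>\lambda$, delete the smallest such $i$ from $I$.
4. Among homogeneous polynomials $p$ of degree $k$ with $\|p\|_I^2:=\sum_{i\in I}p(Z_i)^2\le1$, find one that maximizes $F(p):=\sum_{i\in I}\varphi(p(Z_i))$ up to additive error 1.
5. If $F(p)<2\Gamma$, **return** $\theta$. Otherwise set $g=\sum_{i\in I}p(Z_i)_+\,Z_i$.
6. Update $\mathcal E$ by Fact 2.1, using the halfspace $\{\theta':\langle\theta'-\theta,g\rangle\ge0\}$.

### 3.3 The Outlier Removal Subroutine

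Step 3 ensures that no single sample dominates a polynomial.

**Lemma 3.3.** *The final set $I$ does not depend on the signs of the $Z_i$. For every $a\in\mathbb R^N$ and $i\in I$,*
$$\langle a,\phi_i\rangle^2\le\lambda\Big(\kappa\|a\|^2+\sum_{j\in I}\langle a,\phi_j\rangle^2\Big).$$
*If $\|Z_i\|\le e^\ell$ for all $i$, then at most $\delta'm/4$ indices are deleted.*

*Proof.* Step 3 uses only the matrices $\phi_i\phi_i^\top$, which gives the first claim. The second follows from the Cauchy–Schwarz inequality $\langle a,\phi_i\rangle^2\le(\phi_i^\top M_I^{-1}\phi_i)(a^\top M_Ia)$.

Deleting $i$ multiplies $\det M_I$ by $1-\phi_i^\top M_I^{-1}\phi_i\le e^{-\lambda}$. The determinant starts at no more than $(\kappa+me^{2k\ell})^N$ and never drops below $\kappa^N$. By (3) and $L\ge\varepsilon$, we have $1+me^{2k\ell}/\kappa\le e^{5k\ell}$. So there are at most $5kN\ell/\lambda\le\delta'm/4$ deletions. ∎

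### 3.4 Proof of Correctness

Fix a round with $\theta\in\Theta$, and condition on the earlier rounds. Let $\Delta=\theta^*-\theta$ and $t_i=\langle\Delta,Z_i\rangle$. Let $\mathbf W=(W_1,\dots,W_m)$ be the randomly exchanged triples, which appear only in the analysis.

Given $\mathbf W$, the $Z_i$ are independent. The set $I$, the values $|t_i|$ and the seminorm $\|\cdot\|_I$ are all determined by $\mathbf W$.

We have $\mathbb E\|Z_i\|\le2Re^L$. By (1), $e^{-t}$ has mean 1 under $\Pi_\theta$, so $\mathbb E\,e^{-t_i}\le e^L$. Markov's inequality and (3) show that, except with probability $3e^{-0.9\ell}$,
$$\|Z_i\|\le e^\ell\quad\text{and}\quad t_i\ge-\ell\qquad\text{for all }i.\tag{4}$$

**Claim 3.4 (Cuts are valid).** *Except with probability $e^{-\ell/2}$, any vector $g$ produced in Step 5 satisfies $\langle\Delta,g\rangle\ge1$ and $\|g\|\le\sqrt m\,e^\ell$.*

*Proof.* Let $c(\tau)$ be $\tau$ clipped to $[-\ell,1]$. Then $c(\tau)\ge\min(\tau,1)\ge1-e^{-\tau}$. Define
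$$Y_i(p)=p(Z_i)_+\,c(t_i)-\varphi(p(Z_i)).$$
As a function of $p(Z_i)$, this vanishes at zero and is $B$-Lipschitz with $B=2\ell e^L$.

Condition on $\mathbf W$ and fix $p$ with $\|p\|_I\le1$. The $Y_i(p)$ are independent, and they have nonnegative means by Lemma 3.2. Hoeffding's inequality gives
$$\Pr\Big[\sum_{i\in I}Y_i(p)<-\Gamma/2\ \Big|\ \mathbf W\Big]\le e^{-\Gamma^2/(8B^2)}=e^{-N\ell^2/32}.$$
The unit ball of $\|\cdot\|_I$ has a $(1/m)$-net of size at most $(3m)^N\le e^{N\ell}$. Moving $p$ to the net changes the sum by at most $B/\sqrt m\le\Gamma/2$. Hence, except with probability $e^{-\ell}$, we have $\sum_{i\in I}Y_i(p)\ge-\Gamma$ for all $p$ in the unit ball.

Under (4) we have $t_i\ge c(t_i)$. Therefore
$$\langle\Delta,g\rangle=\sum_{i\in I}p(Z_i)_+\,t_i\ \ge\ F(p)+\sum_{i\in I}Y_i(p)\ \ge\ \Gamma\ \ge\ 1.$$
The bound on $\|g\|$ follows from (4) and Cauchy–Schwarz. ∎

**Claim 3.5 (Bad candidates are rejected).** *If $\widetilde\Pi_\theta(|t|>3L)>\delta'$, then the algorithm returns $\theta$ in this round with probability at most $e^{-\ell/2}$.*

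*Proof.* By a Chernoff bound, at least $\delta'm/2$ indices have $|t_i|>3L$, except with probability $e^{-\delta'm/8}\le e^{-\ell}$. If also $\|Z_i\|\le e^\ell$ for all $i$, then at least $\delta'm/4$ of these indices remain in $I$, by Lemma 3.3. Both events are determined by $\mathbf W$. Condition on a value of $\mathbf W$ for which they hold.

Let $p_0(z)=\langle\Delta,z\rangle^k$ and $S=\sum_{i\in I}|t_i|^k$. Then $S\ge(\delta'm/4)(3L)^k$. By the choice of $k$, this gives $m(5L/2)^k\le S/(16e^L)$. Lemma 3.2 now yields
$$\mathbb E[F(p_0)\mid\mathbf W]\ \ge\ \frac\varepsilon4S-2\varepsilon e^Lm(5L/2)^k\ \ge\ \frac\varepsilon8S.$$

Next we compare $S$ with $\|p_0\|_I$. Since $\|\Delta\|\le2R$, we have $\kappa\|\Delta^{\otimes k}\|^2\le(2L)^{2k}\le\|p_0\|_I^2$. Lemma 3.3 with $a=\Delta^{\otimes k}$ gives $\max_{i\in I}|t_i|^k\le\sqrt{2\lambda}\,\|p_0\|_I$. Consequently,
$$S\ge\frac{\|p_0\|_I^2}{\max_{i\in I}|t_i|^k}\ge\frac{\|p_0\|_I}{\sqrt{2\lambda}} .$$

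The polynomial $p_1=p_0/\|p_0\|_I$ is feasible in Step 4, and $F$ is positively homogeneous. So $\mathbb E[F(p_1)\mid\mathbf W]\ge\varepsilon/(8\sqrt{2\lambda})\ge5\Gamma$. By Hoeffding's inequality, $F(p_1)\ge4\Gamma$ except with probability $\exp(-\Gamma^2/(2e^{2L}))\le e^{-\ell}$. In that case Step 4 finds a value of at least $4\Gamma-1\ge2\Gamma$, and $\theta$ is not returned. ∎

**Error analysis.** By (3), the conclusions of both claims hold in every round, except with probability $2Je^{-\ell/2}\le0.01$. Assume that they do. Then any returned $\hat\theta$ satisfies $\Pi_{\hat\theta}(|t|>3L)\le e^L\delta'=\delta$.

It remains to show that the algorithm returns. The set
$$\mathcal K=\theta^*+e^{-2\ell}(\Theta-\theta^*)$$
lies in $\Theta$ and contains a ball of radius $e^{-2\ell}/R$. The cuts from Step 1 preserve $\mathcal K$. So do the cuts from Step 5, because every $\theta'\in\mathcal K$ satisfies
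$$\langle\theta'-\theta,g\rangle\ge1-2Re^{-2\ell}\sqrt m\,e^\ell\ge0 .$$
Thus $\mathcal E$ always contains $\mathcal K$. By Fact 2.1, the number of cuts is at most $(2D+2)D\log(R^2e^{2\ell})\le12D^2\ell<J$.

**Complexity.** The algorithm uses at most $mJ$ visible samples. With probability $0.99$, they appear among the first $100e^LmJ$ samples, which is within the stated bound. Step 3 is linear algebra in dimension $N$. Only the values $(p(Z_i))_{i\in I}$ matter in Steps 4 and 5. In these variables, Step 4 maximizes a concave $e^L\sqrt m$-Lipschitz function over the unit ball of a known subspace. Projected subgradient ascent does this in $O(e^{2L}m)$ iterations. This proves Proposition 3.1. ∎

## 4 From Closeness to Estimation: Proofs of Theorem 1.5 and the Corollaries

### 4.1 Proof of Theorem 1.5

We cut the segment from $\theta^*$ to $\hat\theta$ into nine pieces, and show that the adversary can confuse the two ends of each piece.

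Assume that $P_{\hat\theta}$ and $P_{\theta^*}$ are $(3L,\delta)$-close. Let $u=\log(p_{\hat\theta}/p_{\theta^*})$ and $\mathcal B=\{|u|>4L\}$. We have $P_{\theta^*}(u>4L)\le e^{-4L}P_{\hat\theta}(u>4L)$. Closeness then gives
$$P_{\hat\theta}(u>4L)\le e^{-L}P_{\hat\theta}(u>4L)+\delta .$$
So $\{u>4L\}$ has mass at most $\delta/\varepsilon$ under both laws. By symmetry, so does $\{u<-4L\}$.

Call $x$ *good* if $P_{\theta^*}(\mathcal B\mid x)+P_{\hat\theta}(\mathcal B\mid x)\le\sqrt\delta$. By Markov's inequality, $x$ fails to be good with probability at most $4\sqrt\delta/\varepsilon\le1/(20n)$.

For $s\in[0,1]$, let $\theta_s=(1-s)\theta^*+s\hat\theta\in\Theta$. Then $p_{\theta_s}=p_{\theta^*}e^{su}/z_s(x)$ for a normalizing constant $z_s(x)$. Fix a good $x$. We have $z_s(x)\ge e^{-4L}/2$ and $p_{\theta^*}e^{su}\le p_{\theta^*}+p_{\hat\theta}$. Using $e^L\le n$, we get
$$P_{\theta_s}(\mathcal B\mid x)\le\beta:=2e^{4L}\sqrt\delta\le2\cdot10^{-5}/n .$$
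If $|s-s'|=1/9$, then
$$\frac{z_{s'}(x)}{z_s(x)}=\mathbb E_{P_{\theta_s}}\big[e^{(s'-s)u}\mid x\big]\ge(1-\beta)e^{-4L/9},$$
and the same holds with $s$ and $s'$ exchanged.

Let $G$ be the set of pairs $(x,y)\notin\mathcal B$ with $x$ good. It has mass at least $1-1/(10n)$ under every $P_{\theta_s}$. Since $L\ge1/n$, on $G$ we have
$$\big|\log(p_{\theta_{s'}}/p_{\theta_s})\big|\le8L/9+2\beta\le L.$$
So an adversary can thin either density to $\min(p_{\theta_s},p_{\theta_{s'}})$ on $G$, and delete nothing outside $G$. Counting the mass at $\perp$, the two corrupted laws share mass at least $\min\{P_{\theta_s}(G),P_{\theta_{s'}}(G)\}$. Their total variation distance is therefore at most $1/(10n)$, which gives $\rho(\theta_s,\theta_{s'})\le\omega_n$. By the triangle inequality, $\rho(\hat\theta,\theta^*)\le9\omega_n$.

Finally, take any pair $\theta,\theta'$ as in the definition of $\omega_n$. The laws of $n$ corrupted samples are within total variation distance $1/10$. An estimator that has error at most $\alpha$ with probability $2/3$ must therefore sometimes be within $\alpha$ of both parameters. Hence $\omega_n\le2\mathfrak M_n$. ∎

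### 4.2 Proof of Corollary 1.6

We first note a consequence of Proposition 3.1 for families without covariates. Let $y_1,y_2\sim P_{\theta^*}$ be independent. Comparing both with one independent $y'\sim P_{\hat\theta}$ gives
$$\Pr\big[\,|\langle\hat\theta-\theta^*,T(y_1)-T(y_2)\rangle|>6L\,\big]\le2\delta.\tag{5}$$

Gaussians form an exponential family with statistics $(y,yy^\top)$, parameter $(\Sigma^{-1}\mu,-\Sigma^{-1}/2)$ and dimension $D=d+\binom{d+1}2$. For the analysis, we use coordinates in which the true law is $\mathcal N(0,I)$.

**Bounding the scale.** Let $\mu_0$ and $\Sigma_0$ be the empirical mean and covariance of $Cde^L$ visible samples. By Markov's inequality, $\|\mu_0\|^2+\operatorname{tr}\Sigma_0\le100de^L$ with probability $0.99$. The visible law is a mixture in which $\mathcal N(0,I)$ has weight $e^{-L}$. Hence $\Sigma_0\succeq e^{-L}I/4$ with probability $0.99$.

The algorithm whitens the data using $\mu_0$ and $\Sigma_0$. Afterwards the true precision matrix has eigenvalues in $[e^{-L}/4,\,100de^L]$, and $\|\Sigma^{-1}\mu\|\le100de^L$. These convex constraints define a tractable family with $R=\mathrm{poly}(d,e^L)$. We run Algorithm 1 on it.

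**Bounding the error.** In the coordinates of the analysis, write $\log(p_{\hat\theta}/p_{\theta^*})=y^\top Hy+b^\top y+\text{const}$ with $H$ symmetric. Then $P_{\hat\theta}$ has precision $I-2H$ and mean $(I-2H)^{-1}b$. The random variable in (5) equals
$$\langle y_1-y_2,\,V\rangle,\qquad\text{where } V=H(y_1+y_2)+b .$$
The vectors $y_1-y_2$ and $y_1+y_2$ are independent. So given $V$, this variable is $\mathcal N(0,2\|V\|^2)$.

Let $\sigma^2=\mathbb E\|V\|^2=2\|H\|_F^2+\|b\|^2$. As $V$ is Gaussian, $\mathbb E\|V\|^4\le3\sigma^4$. The Paley–Zygmund inequality gives $\Pr[2\|V\|^2\ge\sigma^2]\ge1/12$, and (5) implies
$$\delta\ge\bar\Phi(6L/\sigma)/12 .$$
A choice of $\delta$ with $\log(1/\delta)=O(1+L^2/\alpha^2)$ therefore forces $\sigma\le c\alpha$, for any desired constant $c>0$. The Kullback–Leibler divergence between the two Gaussians is then $O(\sigma^2)$. Pinsker's inequality gives the first claim.

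For the second claim, project $V$ on an eigenvector of $H$ whose eigenvalue has the largest absolute value. This shows that $\|V\|\ge\sqrt2\,s\|H\|_{\rm op}$ with probability at least $\bar\Phi(s)$. Taking $s^2=3L/\|H\|_{\rm op}$ in (5) gives $\delta\ge\bar\Phi(s)^2$. So $\log(1/\delta)=O(1+L/\alpha)$ suffices to force $\|H\|_{\rm op}\le\alpha/4$, and then $\|(I-2H)^{-1}-I\|_{\rm op}\le\alpha$. ∎

### 4.3 Proof of Corollary 1.7

Suppose that $\langle v,T_0\rangle$ is bounded for some $v\ne0$. For an interior point $\theta$ and small $s>0$, the densities $p_\theta$ and $p_{\theta+sv}$ are distinct and within a factor $e^L$ of each other. Their minimum defines a common corrupted version, which proves the first claim.

Now suppose that no such $v$ exists. The product family is tractable with $D,R=O(d)$. Write $\hat\theta-\theta^*=\Delta=(\Delta_1,\dots,\Delta_d)$. The variable in (5) is a sum of independent symmetric variables $V_1,\dots,V_d$, one for each factor.

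By compactness, the following hold with constants independent of $d$:

- $\mathbb EV_j^2=\Theta(\|\Delta_j\|^2)$ and $\mathbb E|V_j|^3=O(\|\Delta_j\|^3)$.
- The divergence between $P_{\theta^*}$ and $P_{\hat\theta}$ is $O(\|\Delta\|^2)$.
- For every $s$ there is $h(s)>0$ such that $\Pr[|V_j|>s\|\Delta_j\|]\ge h(s)$ whenever $\Delta_j\ne0$. Indeed, this probability is positive by assumption, and it is lower semicontinuous in $\theta_j^*$ and $\Delta_j/\|\Delta_j\|$ by Fatou's lemma.

Suppose that the total variation error exceeds $\alpha$. Then $\|\Delta\|\ge c\alpha$ for a constant $c>0$. Let $\gamma>0$ be sufficiently small in terms of $L$, $\alpha$ and the family.

If $\|\Delta_j\|\le\gamma\|\Delta\|$ for all $j$, the Berry–Esseen theorem shows that the probability in (5) is at least $2\bar\Phi(O(L/\alpha))-O(\gamma)$. This is a positive constant. Otherwise some $\|\Delta_j\|$ exceeds $\gamma c\alpha$. The sum of the other terms is symmetric, so the probability is at least $h(6L/(\gamma c\alpha))/2$.

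Both cases contradict (5) once $\delta$ is below a constant independent of $d$. ∎

**Remark 4.1 (Logistic regression).** Let $y\in\{0,1\}$ and $T(x,y)=yx$. Given $x$, we have $y\ne y'$ with probability at least $\frac12e^{-|\langle\theta^*,x\rangle|}$. So Proposition 3.1 and Cauchy–Schwarz give, for any covariate distribution,
$$\Pr_x\big[|\langle\hat\theta-\theta^*,x\rangle|>3L\big]\le\big(2\delta\,\mathbb E\,e^{|\langle\theta^*,x\rangle|}\big)^{1/2}.$$
For standard Gaussian covariates and $\|\theta^*\|=O(1)$, this yields $\|\hat\theta-\theta^*\|\le\alpha$ in time $(2D)^{O(1+L^2/\alpha^2)}\mathrm{poly}(1/\varepsilon)$.

## 5 Computational Lower Bound: Proof of Theorem 1.8

Let $r$ be large in terms of $A$, and set $B=8A+5$ and $K=32B^2r$. For $\chi\in\{\pm1\}^K$, write $S(\chi)=\sum_j\chi_j$ and $\chi_J=\prod_{j\in J}\chi_j$.

**Lemma 5.1 (Moment matching).** *There is a function $\xi:\{\pm1\}^K\to[-1,1]$ such that $BS/K-\xi$ has no nonzero Fourier coefficient of degree less than $r$. It can be found in time $2^{O(K)}$.*

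*Proof.* Project the $[-1,1]$-valued functions onto the polynomials of degree less than $r$. The image is a compact convex set with support function $p\mapsto\mathbb E|p|$. So it suffices to show that $\mathbb E[p\,BS/K]\le\mathbb E|p|$ for every such polynomial $p$.

Hoeffding's inequality gives $\Pr[|S|>K/(2B)]\le2e^{-K/(8B^2)}=2e^{-4r}$. Splitting on this event and using Cauchy–Schwarz and Fact 2.2,
$$\mathbb E[p\,BS/K]\le\tfrac12\mathbb E|p|+\sqrt2Be^{-2r}(\mathbb E\,p^2)^{1/2}\le\big(\tfrac12+\sqrt2Be^{-r}\big)\mathbb E|p|\le\mathbb E|p| .$$
The function $\xi$ is a solution of a linear program of size $2^{O(K)}$. ∎

Set
$$\eta=2^{-K},\qquad L=4\eta,\qquad\delta=\eta^2,\qquad g=\eta\,(BS/K-\xi).$$
By Parseval's identity, $\sum_J|\hat g(J)|\le2^{K/2}\eta(B+1)\le1/2$.

**The instance.** View the secret $s\in\mathbb F_2^{r^2}$ as a polynomial of degree less than $r$ over $\mathbb F_{2^r}$. Let $M_1s,\dots,M_Ks\in\mathbb F_2^r$ be its values at $K$ distinct points. The maps $M_j$ are $\mathbb F_2$-linear, and any $r$ of the values determine $s$. Hence, whenever $|J|\ge r$, the map $(a_j)_{j\in J}\mapsto\sum_{j\in J}M_j^\top a_j$ is onto $\mathbb F_2^{r^2}$.

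The alphabet is $\mathbb F_2^r\times\{\pm1\}$, so $q=2^{r+1}$. For a point $(a_j,\sigma_j)_{j\le K}$, let
$$\chi_j=\sigma_j(-1)^{\langle a_j,M_js\rangle}.$$
Under the uniform distribution $U$, these signs are independent and uniform. Let $P_s$ be the distribution with density
$$p_s=\frac{e^{\eta BS(\chi)/K}}{\cosh(\eta B/K)^K}$$
with respect to $U$. It is a product distribution with parameter in $\Theta$.

Both $\log p_s$ and $\log(1+g)+\eta\xi$ equal $\eta BS/K+O(\eta^2B^2)$. Hence $|\log((1+g)/p_s)|\le2\eta$, and so
$$e^{-L}p_s\le e^{-2\eta}(1+g)\le p_s .$$
Thus $e^{-2\eta}(1+g)$ is the visible part of an $\varepsilon$-corrupted version of $P_s$. Likewise, the constant $e^{-2\eta}$ is the visible part of an $\varepsilon$-corrupted version of $U$.

**Generating samples.** Output $\perp$ with probability $1-e^{-2\eta}$. Otherwise, choose a set $J$ with probability $2|\hat g(J)|$, and with the remaining probability output a sample from $U$. If a set $J$ is chosen, then $|J|\ge r$. Take a fresh LPN sample $(c,b)$, and output a uniformly random point subject to
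$$\sum_{j\in J}M_j^\top a_j=c,\qquad\prod_{j\in J}\sigma_j=\operatorname{sign}(\hat g(J))\,b .$$
The tuple $(a_j)_{j\le K}$ is uniform, because $c$ is uniform and the linear map is onto.

If $b$ is independent of $c$, the whole point is uniform. If $b=(-1)^{\langle c,s\rangle}\zeta$, then $\chi_J=\operatorname{sign}(\hat g(J))\,\zeta$, so the point has density $1+\frac12\operatorname{sign}(\hat g(J))\chi_J$. Averaging over $J$ gives the density $1+g$. The two cases of LPN therefore produce exactly the two corrupted distributions above.

**Distinguishing.** Run the learner to obtain $\hat P$, and define
$$H=\max_E\big(\hat P(E)-e^{AL}U(E)\big)=\mathbb E_{v\sim\hat P}\Big(1-e^{AL}\frac{U(v)}{\hat P(v)}\Big)_+ .$$
If $\hat P$ is $(AL,\delta)$-close to $U$, then $H\le\delta$.

Suppose instead that $\hat P$ is $(AL,\delta)$-close to $P_s$. The event $E=\{S=K\}$ has $U(E)=\eta$ and $P_s(E)\ge\eta e^{(B-1)\eta}$. Hence
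$$H\ge\eta\big(e^{(B-1-4A)\eta}-e^{4A\eta}\big)-\delta\ge(B-1-8A)\eta^2-\delta=3\delta .$$

With probability $0.99$, we can estimate $H$ to within $\delta/2$ from $O(1/\delta^2)=2^{O(r)}$ samples of $\hat P$. This decides LPN with probability at least $0.89$. Finally, $D$, $1/\varepsilon$ and $1/\delta$ are all $2^{\Theta(r)}$. ∎

## 6 Conclusions

For tractable exponential families, whatever accuracy is possible from $n$ corrupted samples can be achieved, up to a constant factor, with $D^{O(\log n)}$ samples and time. Two questions remain open. First, our reduction from LPN uses a large alphabet and an inverse-polynomial $\varepsilon$. It does not cover Gaussians or constant $\varepsilon$, where our evidence of optimality is the SQ bound of [DKP26]. Second, the algorithm relies on log-likelihood ratios being linear in the parameter. It would be interesting to know whether latent-variable models, such as mixtures, can have larger gaps.

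## Appendix

### A Additional Discussion on Related Work

**Truncated statistics.** Exponential families have been learned from truncated samples when the truncation set is known [LWZ23], or unknown but approximable by polynomials [LMZ24]. Both results impose regularity conditions on the family. Truncation may remove a region entirely, which Definition 1.1 forbids. On the other hand, our function $w$ has no structure at all. Neither setting contains the other.

**Partial missingness.** As in [DKP26], each sample here is either fully visible or fully missing. If the adversary can hide individual coordinates, then estimating a Gaussian mean to error well below $\varepsilon$ needs exponentially many samples in the dimension [CKK26]. So Corollary 1.6 cannot extend to that model.

### B Sample Complexity Upper Bound

For families without covariates, $O(De^{2L}/\delta^2)$ samples give $(L,\delta)$-closeness when time is unlimited.

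Let $\mathcal H$ be the class of sets $\{y:\langle v,T(y)\rangle>c\}$. Its VC dimension is at most $D+1$. Let $\hat F(H)$ be the fraction of all samples that are visible and lie in $H$, and put $\beta=e^{-L}\delta/2$. Return any $\theta\in\Theta$ such that
$$e^{-L}P_\theta(H)-\beta\le\hat F(H)\le P_\theta(H)+\beta\qquad\text{for all }H\in\mathcal H .$$
By the VC inequality, $\theta^*$ qualifies with probability $0.9$. Any two qualifying parameters satisfy $P_\theta(H)\le e^LP_{\theta'}(H)+\delta$ for all $H\in\mathcal H$. The event that maximizes $P_\theta(E)-e^LP_{\theta'}(E)$ is $\{p_\theta>e^Lp_{\theta'}\}$, which belongs to $\mathcal H$. So the inequality holds for every event. ∎
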